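# Representation Independence and Minimum Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy depends on the representation, and the results of Halpern and Koller suggest that no interesting inference procedure does better. We ask which optimization principles are representation independent. We consider procedures on finite state spaces that are defined on all closed knowledge bases, convex or not, satisfy Arrow's choice axiom, and have a closed graph. Such a procedure is representation independent exactly when it minimizes a continuous ranking in which merging states never makes a measure worse. *Minimum* entropy is an example. We then add one weak instance of robustness: conclusions should not change on learning that a coin of a fixed bias $p$ is tossed whenever an event of known probability occurs. Minimum Shannon entropy and entailment are the only procedures that remain if and only if $\log p/\log(1-p)$ is irrational. Thus a coin of bias $1/3$ leaves two procedures, while the fair coin leaves continuum many. Each of the latter, apart from entailment, selects only measures whose entropy is within two bits of the minimum, and the constant two is optimal.

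## 1. Introduction

A common way to draw default conclusions from probabilistic information is to rank the probability measures and keep the best ones that fit the information. The best-known principle of this kind, maximum entropy, gives answers that depend on how finely the possibilities are described.

Halpern and Koller (2004) made this complaint precise through two invariance requirements. *Robustness* says that a conservative extension of the knowledge base should not change the conclusions. It forces a procedure to be essentially entailment. *Representation independence* says only that subdividing states should not change the conclusions. It has nontrivial solutions, but neither their examples nor those of Jaeger (1996, 1998) offer a ranking to put in the place of maximum entropy.

Which optimization principles, then, are representation independent, and how much robustness can they keep? A clue comes from turning maximum entropy around.

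**Example 1.1.** The probability that a machine is faulty is known to lie between $0.1$ and $0.8$. If there is one faulty state and one working state, maximum entropy concludes that the probability is $1/2$. If we distinguish three kinds of fault, it concludes $3/4$. Minimum entropy concludes $0.1$ in both cases. Further subdivisions make no difference, because the mass of a state can always be put on just one of its parts. ∎

Many rankings share this property. To distinguish among them, we use information that should plainly have no effect.

**Example 1.2.** Exactly 40% of the machines come from a certain supplier. We now learn that each of these is chosen for an audit with probability $1/3$, by a lottery that takes no account of its condition. No other machine is audited. Our conclusions about faults should stay as they were. ∎

Both maximum and minimum entropy behave correctly here. Our main result is that the two examples together determine the ranking. Consider procedures defined on all closed knowledge bases over finite spaces that are *rational* and *continuous*, two conditions which say that a continuous ranking is being optimized. Among these, minimum entropy is the only one, other than entailment, that is representation independent and ignores lotteries with chance $1/3$ held on events of known probability. No numerical measure of information is assumed.

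The value $1/3$ can be replaced by $p$ if and only if $\log p/\log(1-p)$ is irrational. For the fair coin there are other solutions, one of them built from Takagi's nowhere differentiable function. Apart from entailment, they miss the minimum entropy by at most two bits, whatever the size of the state space.

Section 2 gives the definitions. Section 3 characterizes the representation-independent rankings, and Section 4 contains the main theorems. Section 5 examines the hypotheses, Section 6 covers related work, and Section 7 concludes. Proofs are in the appendix.

## 2. Inference Procedures

State spaces are finite and nonempty, and $\Delta_X$ is the set of probability measures on $X$. A *knowledge base* on $X$ is a nonempty closed subset of $\Delta_X$. As in Halpern and Koller's framework, disjunctions are allowed, so a knowledge base need not be convex.

An *inference procedure* $I$ assigns to every knowledge base $A$, on every space, a nonempty set $I(A)\subseteq A$. Its conclusions from $A$ are the statements true throughout $I(A)$. *Entailment* is the procedure $I(A)=A$. We write $H(\mu)=-\sum_x\mu(x)\log\mu(x)$, with logarithms to base 2. *Minimum entropy* selects all minimizers of $H$ in $A$.

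For a function $g:Y\to X$ and $\nu\in\Delta_Y$, let $g\nu\in\Delta_X$ be the image measure. We call $g\nu$ a *coarsening* of $\nu$, and $\nu$ a *refinement* of $g\nu$. Put $g^{-1}A=\{\nu:g\nu\in A\}$.

**Definition 2.1.** $I$ is *representation independent* if $g\,I(g^{-1}A)=I(A)$ for every surjection $g:Y\to X$ and every knowledge base $A$ on $X$. ∎

On finite spaces, Halpern and Koller's faithful embeddings are the maps $S\mapsto g^{-1}(S)$ with $g$ surjective. By their Proposition 6.3, Definition 2.1 is their notion.

**Definition 2.2.** $I$ is *rational* if $I(A)=A\cap I(B)$ whenever $A\subseteq B$ are knowledge bases and $A\cap I(B)\neq\emptyset$. It is *continuous* if $\mu\in I(A)$ whenever $A_n\to A$ in the Hausdorff metric on a fixed space, $\mu_n\in I(A_n)$, and $\mu_n\to\mu$. ∎

Rationality is Arrow's (1959) choice axiom, the semantic counterpart of rational consequence (Lehmann & Magidor, 1992). It says that information compatible with the current conclusions is simply added to them. For single-valued procedures, the two conditions are the obstinacy and continuity principles of Paris (1994). Entailment, maximum entropy and minimum entropy satisfy both.

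## 3. Representation-Independent Rankings

A *ranking* is a total preorder $\preceq$ on the measures on all finite spaces taken together. Lower is better. We write $\prec$ for its strict part, $\sim$ for equivalence, and $[\mu]$ for the class of $\mu$.

**Definition 3.1.** A *simplicity ranking* is a ranking that is

- *closed:* $\{(\mu,\nu)\in\Delta_X\times\Delta_Y:\mu\preceq\nu\}$ is closed for all $X,Y$; and
- *monotone:* $g\nu\preceq\nu$ for every function $g$. ∎

If $g$ is injective on the support of $\nu$, then $\nu$ and $g\nu$ are coarsenings of each other. So a simplicity ranking sees only the multiset of masses of the *atoms* of a measure, its states of positive probability. We often identify a measure with that multiset.

**Theorem 3.2.** *An inference procedure is rational, continuous and representation independent if and only if it selects the least elements of each knowledge base under some simplicity ranking. The ranking is unique.*

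**Proof.** See Appendix A.1. ∎

Call a real function $F$ of measures *continuous* if it is continuous on each $\Delta_X$, and *monotone* if $F(g\nu)\le F(\nu)$ for all $g$ and $\nu$. Every such function defines a simplicity ranking. One source of examples is $F(\mu)=\sum_x\phi(\mu(x))$, where $\phi$ is continuous and subadditive and $\phi(0)=0$. This includes $H$.

Theorem 3.2 agrees with Halpern and Koller's impossibility result for objective knowledge bases (their Theorem 4.11). From $\Pr(S)=1$, a simplicity ranking selects every point mass in $S$, so no interval of probabilities is narrowed. For other knowledge bases the conclusions can be precise, as in Example 1.1.

## 4. Limited Robustness

### 4.1 Ignoring a coin

Fix $p\in(0,1)$. Let $q=1-p$ and $h=H(p,q)$. For $\mu\in\Delta_X$ and $S\subseteq X$, define $T_S\mu$ on $X\times\{0,1\}$ by

$$T_S\mu(x,1)=p\,\mathbf 1_S(x)\,\mu(x),\qquad T_S\mu(x,0)=\mu(x)-T_S\mu(x,1).$$

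We say that $T_S\mu$ arises by *tossing on $S$*. Each atom of mass $m$ in $S$ is replaced by two atoms of masses $pm$ and $qm$. Hence

$$H(T_S\mu)=H(\mu)+h\,\mu(S).\tag{1}$$

**Definition 4.1.** $I$ *ignores the $p$-coin* if $I(T_SA)=T_S\,I(A)$ whenever all measures in the knowledge base $A$ give $S$ the same probability. ∎

The knowledge base $T_SA$ is obtained by adding linear constraints that are conservative over $A$. So this is a special case of robustness.

Call $p$ *exceptional* if $\log p/\log q\in\mathbb Q$, that is, if $p^m=q^n$ for some positive integers $m,n$. There are countably many exceptional biases. The only one in $\mathbb Q$ is $1/2$, since $p$ and $q$ then have the same reduced denominator, which forces $m=n$.

**Theorem 4.2.** *Consider the rational, continuous, representation-independent procedures that ignore the $p$-coin.*

*(a) If $p$ is not exceptional, there are exactly two: entailment and minimum entropy.*

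*(b) If $p$ is exceptional, there are continuum many.*

**Proof.** See Appendix A.2. ∎

By (1), minimum entropy ignores every coin. Within this class, a procedure that ignores one non-exceptional coin therefore ignores them all.

### 4.2 The exceptional coins

Theorem 4.2 comes from a description that is valid for every bias. Let $\Gamma=\{p^iq^j:i,j\in\mathbb Z\}$, a subgroup of the positive reals. The *phase* of an atom of mass $m$ is the coset $m\Gamma$. The *phase distribution* $\lambda_\mu$ is the distribution of the phase of an atom drawn from $\mu$. Tossing does not change it.

**Theorem 4.3.** *A procedure other than entailment is rational, continuous, representation independent and ignores the $p$-coin if and only if it minimizes a continuous monotone function $H+E$, where $E(\mu)$ depends only on $\lambda_\mu$.*

**Proof.** See Appendix A.2. ∎

If $p$ is not exceptional, then $\Gamma$ is dense, and we show that continuity makes $E$ constant. If $p$ is exceptional, the phases form a circle and $E$ can oscillate.

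**Example 4.4.** For $K\ge1$, let

$$\sigma_K(t)=\min_{n\in\mathbb Z}\max\{t-n,\;K(n-t)\},\qquad \phi_K(m)=\sum_{j\ge0}2^{-j}\sigma_K(2^jm).$$

The function $\sigma_K$ has period 1 and equals $\min\{t,K(1-t)\}$ on $[0,1]$. It is subadditive because $t\mapsto\max\{t,-Kt\}$ is. Thus $\phi_K$ is continuous and subadditive, with $\phi_K(0)=\phi_K(1)=0$, and $F_K(\mu)=\sum_x\phi_K(\mu(x))$ defines a simplicity ranking.

For $m\le1$ we have $\sigma_K(m/2)=m/2$, so $2\phi_K(m/2)=\phi_K(m)+m$. A fair toss on $S$ therefore adds $\mu(S)$ to $F_K$, and minimizing $F_K$ ignores the fair coin. For $K=1$, $\phi_K$ is the function of Takagi (1903). ∎

Even for the fair coin, a procedure cannot stray far from minimum entropy.

**Theorem 4.5.** *Let $I$ be a rational, continuous, representation-independent procedure that ignores the fair coin and is not entailment. Then*

$$H(\mu)\le\min_{\nu\in A}H(\nu)+2$$

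*for every knowledge base $A$ and every $\mu\in I(A)$. No smaller constant works for all such procedures.*

**Proof.** See Appendix A.2. ∎

## 5. Discussion

Two natural steps further toward robustness both lead back to entailment. For knowledge bases $A$ on $X$ and $B$ on $Y$, let $A\wedge B$ be the set of measures on $X\times Y$ with marginals in $A$ and $B$. Paris's *principle of irrelevant information* says that $I(A\wedge B)$ projects onto $I(A)$.

**Proposition 5.1.** *A rational, continuous, representation-independent procedure is entailment if either (a) it satisfies the principle of irrelevant information, or (b) for some $p$, it satisfies $I(T_SA)=T_SI(A)$ even when $A$ does not fix the probability of $S$.*

**Proof.** See Appendix A.3. ∎

In the other direction, none of the hypotheses is redundant.

**Proposition 5.2.** *For each non-exceptional $p$, Theorem 4.2(a) fails if any one of its four conditions is omitted.*

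**Proof.** See Appendix A.3. ∎

These results admit two readings. Minimum entropy is a form of Occam's razor, since it posits no more randomness than the information requires. On the first reading, Theorem 4.2 derives the razor from invariance.

But minimum entropy is bold. Given no information, it concludes that every event has probability 0 or 1, without saying which. Given only that two variables have the same specified distribution, it concludes that each determines the other. A reader who rejects such conclusions can take Theorem 4.2 as a sharper impossibility result. For a non-exceptional coin, the only alternative that meets the four conditions is to draw no default conclusions at all.

## 6. Related Work

### 6.1 Selecting measures

The framework and both invariance notions are due to Halpern and Koller (2004). Paris (1994) showed that no single-valued procedure satisfies atomicity, a special case of representation independence. Minimum entropy escapes this by allowing ties.

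The closest positive result is that of Jaeger (1996, 1998). He makes a procedure representation independent by applying it on the coarsest space in which the knowledge base can be stated. His variant of maximum entropy satisfies the principle of irrelevant information, but he observes that it loses obstinacy and continuity. Grünwald (2000) instead restricts the questions that maximum entropy may answer. Trésor, van de Laar and de Vries (2026) derive divergence minimization from invariance under reformulation, also by way of preorders. Their rankings are relative to a reference measure that is carried along with the representation, as in Halpern and Koller's selective invariance.

Theorem 4.2 is a counterpart to the derivations of maximum entropy by Shore and Johnson (1980) and by Paris and Vencovská (1990). Entropy minimization has long been used as a modeling principle (Watanabe, 1981; Kocaoglu et al., 2017). That it is representation independent is an elementary observation. Our contribution is the converse, with the exact condition on the coin and the sharp bound in the fair case.

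### 6.2 Entropy and coin tossing

Equation (1) is an instance of the grouping rule. The characterizations of Faddeev (1956) and of Baez, Fritz and Leinster (2011) start from a real-valued function and impose such a rule for all splitting ratios. We start from an order, assume monotonicity, and use a single ratio. Ordinal derivations of entropy-like quantities from other axioms are given by Lieb and Yngvason (1999) and Frankel and Volij (2011). Calibrating an order against a reference scale, as in Lemma A.2, is a familiar idea in that setting.

The proofs borrow the interval algorithm of Han and Hoshi (1997), the bound of Knuth and Yao (1976), and a standard coupling of random walks (Lindvall, 1992). As $K\to\infty$, $F_K$ tends to the Knuth–Yao cost of generating a measure from fair bits. The stopping rule in Lemma A.4 is that of Tunstall and Khodak codes, whose analysis shows the same arithmetic distinction between biases (Drmota, Reznik & Szpankowski, 2010).

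## 7. Conclusions

Among rational, continuous procedures on finite spaces, representation independence amounts to a preference for coarser measures. Robustness to one non-exceptional coin then leaves only minimum entropy and entailment.

Our uniqueness proof uses disjunctive knowledge bases to compare arbitrary pairs of measures. We do not know whether Theorem 4.2(a) holds for procedures defined only on convex knowledge bases. Infinite state spaces also remain to be treated.

## Appendix A. Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 3.2.** Suppose first that $I$ selects least elements under a simplicity ranking. They exist, because the sets $\{\mu\in A:\mu\preceq\nu\}$, for $\nu\in A$, form a chain of nonempty compact sets. Rationality is immediate.

For continuity, take $A_n$, $\mu_n$ and $\mu$ as in Definition 2.2. Then $\mu\in A$. Given $\nu\in A$, choose $\nu_n\in A_n$ tending to $\nu$. Since $\mu_n\preceq\nu_n$, closedness gives $\mu\preceq\nu$.

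Now let $g$ be a surjection with right inverse $g'$. If $\nu$ is least in $g^{-1}A$, then $g\nu\preceq\nu\preceq g'\mu\preceq\mu$ for all $\mu\in A$. If $\mu$ is least in $A$, then $g'\mu\preceq\mu\preceq g\nu\preceq\nu$ for all $\nu\in g^{-1}A$. So $I$ is representation independent.

For the converse, we construct the ranking in three steps.

*Step 1: one space.* For $\mu,\nu\in\Delta_X$, write $\mu\preceq_X\nu$ if $\mu\in I(\{\mu,\nu\})$. This relation is total, and it is closed by continuity. By rationality, if $\nu\in I(A)$ and $\mu\in A$, then $\nu\preceq_X\mu$, and $\mu\preceq_X\nu$ holds exactly when $\mu\in I(A)$. Hence $I(A)$ is the set of least elements of $A$.

If $\mu\preceq_X\nu\preceq_X\xi$, then selecting $\xi$ from $\{\mu,\nu,\xi\}$ forces selecting $\nu$, and selecting $\nu$ forces selecting $\mu$. So $\mu$ is selected, and $\mu\preceq_X\xi$. Thus $\preceq_X$ is transitive.

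*Step 2: joining the spaces.* By representation independence, bijections preserve these orders. If $\pi$ is a permutation of $X$ and $\mu\preceq_X\pi\mu$, then $\pi\mu\preceq_X\pi^2\mu\preceq_X\dots\preceq_X\mu$, because $\pi$ has finite order. The opposite case is symmetric, so $\pi\mu\sim_X\mu$. All spaces of size $n$ therefore share one linearly ordered set $L_n$ of classes.

For a surjection $g:Y\to X$, let $\mu^g$ be a least element of $g^{-1}\{\mu\}$. Representation independence for $\{\mu,\nu\}$ says that $\mu\preceq_X\nu$ if and only if $\mu^g\preceq_Y\nu^g$. So $e_g[\mu]=[\mu^g]$ defines a strictly increasing map $L_{|X|}\to L_{|Y|}$. Minimizing in two stages gives $e_{g_1\circ g_2}=e_{g_2}\circ e_{g_1}$.

Every non-bijective surjection is a composition of surjections that identify just two points, and any two of those from $n+1$ points to $n$ points differ by bijections. Hence $e_g$ depends only on $|X|$ and $|Y|$. Identify each $L_n$ with its image in $L_{n+1}$. The union gives a ranking $\preceq$ that extends every $\preceq_X$ and satisfies

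$$g\nu\preceq\nu\quad\text{and}\quad\mu^g\sim\mu\qquad\text{for every surjection }g.\tag{2}$$

*Step 3: null states.* Fix $\mu\in\Delta_X$ and $x\in X$, and subdivide $x$ into $N\ge2$ states. By (2), $\mu$ has a refinement $\nu\sim\mu$ on the new space. One of the $N$ states has mass at most $1/N$. Call it $*$ and merge the others back into $x$. This gives a measure $\mu_N$ on $X\cup\{*\}$ with $\mu\preceq\mu_N\preceq\nu$.

All the $\mu_N$ thus lie in one closed class of $\Delta_{X\cup\{*\}}$. They converge to $\mu$ extended by a null state, so this extension is equivalent to $\mu$.

Every function is a surjection followed by an injection, so $\preceq$ is monotone. Measures on $X$ and $Y$ can now be compared by extending both to the disjoint union of $X$ and $Y$. This shows that $\preceq$ is closed, and that any simplicity ranking is determined by the procedure it defines. ∎

### A.2 Proofs for Section 4

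The procedure of a simplicity ranking ignores the $p$-coin if and only if

$$\mu(S)=\nu(S')\quad\Longrightarrow\quad\big(\mu\preceq\nu\iff T_S\mu\preceq T_{S'}\nu\big).\tag{3}$$

For necessity, put $\mu$ and $\nu$ on disjoint sets of states, and apply Definition 4.1 to $\{\mu,\nu\}$ and $S\cup S'$. For sufficiency, note that (3) makes $T_S$ an order isomorphism from $A$ onto $T_SA$ whenever $A$ fixes the probability of $S$.

Condition (3) is symmetric in $p$ and $q$, so we assume $p\le q$. Write $\delta$ for a point mass, $b$ for the measure $(p,q)$, and $b^n$ for its $n$-fold product.

A *tree* is a measure obtained from $\delta$ by finitely many tosses on single atoms. Its *cost* is the sum of the masses of the atoms tossed on. Every tree is a coarsening of some $b^n$.

**Lemma A.1.** *Every measure $\rho$ on $k$ states is a limit of measures on the same states that are coarsenings of trees of cost at most $k/p$.*

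**Proof.** Cut $[0,1]$ into intervals of lengths $\rho(x)$, using at most $k-1$ cut points. Starting again from $[0,1]$, perform $n$ rounds. In each round, divide in the ratio $p:q$ every current interval that has a cut point in its interior.

In round $j=0,1,\dots,n-1$, at most $k-1$ intervals are divided, each of length at most $q^j$. So the final lengths form a tree of cost at most $(k-1)/(1-q)\le k/p$. Assign each final interval to a state whose interval it overlaps in positive length. The resulting coarsening is within $(k-1)q^n$ of $\rho$ in each coordinate. ∎

The next lemma turns the order into a numerical function.

**Lemma A.2.** *Let $\preceq$ be a simplicity ranking that satisfies (3) and has more than one class. Then $\preceq$ is represented by a continuous monotone function $F$ with $F(\delta)=0$ and $F(T_S\mu)=F(\mu)+h\,\mu(S)$.*

**Proof.** Tossing on the whole space in (3) shows that $\mu\preceq\nu$ if and only if $\mu\otimes b\preceq\nu\otimes b$. If $b\sim\delta$, it follows that $b^n\sim\delta$ for all $n$. Lemma A.1 and closedness then give $\rho\sim\delta$ for every $\rho$, contrary to hypothesis. Hence

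$$\delta\prec b\prec b^2\prec\cdots.\tag{4}$$

By closedness, there is $\eta\in(0,1)$ such that $(s,t,1-s-t)\prec b$ whenever $s,t\ge0$ and $s+t\le\eta$. Choose $N\ge1$ with $q^N\le\eta$. Put $\omega=b^N$, and let $L$ be the set of classes $\ell\ge[\omega]$.

*Step 1: every class in $L$ has representatives with prescribed small events.* Let $\nu\in\Delta_Y$ represent $\ell\in L$, and let $\pi=(s,t,1-s-t)$ with $s+t\le\eta$. The closed sets

$$\{\rho\in\Delta_Y:\pi\otimes\rho\preceq\nu\}\quad\text{and}\quad\{\rho\in\Delta_Y:\nu\preceq\pi\otimes\rho\}$$

cover $\Delta_Y$. The first contains the point masses and the second contains $\nu$. Since $\Delta_Y$ is connected, they meet. So $\pi\otimes\rho\in\ell$ for some $\rho\in\Delta_Y$.

*Step 2: tossing defines a semigroup on $L$.* For $0\le s\le\eta$, put $G_s\ell=[T_S\mu]$, where $\mu\in\ell$ and $\mu(S)=s$. Such a pair exists by Step 1, and the result is independent of the choice by (3). Monotonicity gives $G_s\ell\ge\ell$. Tossing on two disjoint events, supplied by Step 1, gives $G_sG_t=G_{s+t}$ for $s+t\le\eta$.

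For arbitrary $s\ge0$, write $s=s_1+\dots+s_n$ with $0\le s_i\le\eta$, and put $G_s=G_{s_1}\cdots G_{s_n}$. Any two subdivisions of $[0,s]$ have a common refinement. So $G_s$ is well defined, and $G_sG_t=G_{s+t}$ for all $s,t\ge0$. Tossing on one atom at a time shows that, for every $S$,

$$[T_S\mu]=G_{\mu(S)}[\mu]\quad\text{if }[\mu]\in L\text{ and all atoms of }\mu\text{ have mass at most }\eta.\tag{5}$$

Let $\ell_t=G_t[\omega]$. This is nondecreasing in $t$, and $\ell_n=[b^{N+n}]$ by (5). If $\ell_t=\ell_{t+u}$ for some $u>0$, then $\ell_{t+nu}=\ell_t$ for all $n$, which contradicts (4). So $t\mapsto\ell_t$ is strictly increasing.

*Step 3: every class in $L$ is some $\ell_t$.* Let $\xi$ be a measure on $k$ states with $[\xi]\in L$. A tree $\tau$ of cost $c$ satisfies $\tau\preceq\omega\otimes\tau$, and $\omega\otimes\tau\in\ell_c$ by (5). Lemma A.1 and closedness give $[\xi]\le\ell_{k/p}$. So $\ell_t\le[\xi]\le\ell_{t+\eta}$ for some $t$.

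Let $\nu\in\Delta_Y$ represent $\ell_t$. The set

$$C=\{(s,\rho)\in[0,\eta]\times\Delta_Y:(s,1-s)\otimes\rho\sim\nu\}$$

is compact, and it projects onto $[0,\eta]$ by Step 1. For $(s,\rho)\in C$, the measure $(ps,qs,1-s)\otimes\rho$ represents $\ell_{t+s}$. Hence $\{s:\ell_{t+s}\le[\xi]\}$ and $\{s:\ell_{t+s}\ge[\xi]\}$, as subsets of $[0,\eta]$, are projections of compact subsets of $C$. They are closed and nonempty and cover $[0,\eta]$, so they meet.

Finally, define $F(\mu)=ht$, where $[\mu\otimes\omega]=\ell_t$. Since $\mu\preceq\nu$ if and only if $\mu\otimes\omega\preceq\nu\otimes\omega$, this represents $\preceq$, and so it is monotone. The sets $\{F\le ht\}$ and $\{F\ge ht\}$ are closed in each $\Delta_X$, so $F$ is continuous. Clearly $F(\delta)=0$. The formula for $F(T_S\mu)$ is (5) applied to $\mu\otimes\omega$. ∎

For such an $F$, put $E=F-H$. Then $E$ is continuous, $E(\delta)=0$, and by (1) tossing does not change $E$.

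**Lemma A.3.** *If $\mu'$ is obtained from $\mu$ by splitting one atom of mass $m$ into at most $k$ parts, then $|E(\mu')-E(\mu)|\le km/p$.*

**Proof.** Let $\rho$ give the proportions of the parts. Take trees $\tau_n$ with coarsenings $\rho_n\to\rho$, as in Lemma A.1. Splitting the atom according to $\tau_n$ is a sequence of tosses that raises $F$ by at most $hmk/p\le km/p$.

By monotonicity, the same bound holds for splitting according to $\rho_n$. By continuity, it holds for $\rho$. Thus $F(\mu')-F(\mu)$ lies in $[0,km/p]$. So does $H(\mu')-H(\mu)=mH(\rho)$. ∎

Let $d$ denote total variation distance. The following estimate does not depend on the number of states.

**Lemma A.4.** *For all measures $\mu$ and $\nu$, we have $|E(\mu)-E(\nu)|\le 4p^{-2}\,d(\lambda_\mu,\lambda_\nu)$.*

**Proof.** Let $\varepsilon>0$ be smaller than the mass of every atom of $\mu$ and $\nu$. Toss on atoms of mass greater than $\varepsilon$ until none remain. This gives measures $\mu^\varepsilon$ and $\nu^\varepsilon$ with unchanged values of $E$, all of whose atoms have masses in $(p\varepsilon,\varepsilon]$.

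Pair atoms of $\mu^\varepsilon$ with atoms of $\nu^\varepsilon$ of exactly equal mass, for as long as possible. The unpaired atoms have the same total mass $r_\varepsilon$ on each side. Lay both families of unpaired atoms along $[0,r_\varepsilon]$ and overlay the two partitions. Together with the paired atoms, the pieces form a common refinement of $\mu^\varepsilon$ and $\nu^\varepsilon$.

Each unpaired interval contains fewer than $1/p$ whole intervals of the other family. So it is cut into at most $1/p+2\le2/p$ pieces. Applying Lemma A.3 to every unpaired atom, on both sides, gives

$$|E(\mu)-E(\nu)|\le4p^{-2}r_\varepsilon.$$

It remains to show that $\limsup_{\varepsilon\to0}r_\varepsilon\le d(\lambda_\mu,\lambda_\nu)$.

Let $Z_\mu$ be the mass of an atom drawn from $\mu^\varepsilon$, and define $Z_\nu$ likewise. The probability that $Z_\mu=z$ is $z$ times the number of atoms of mass $z$. Hence $r_\varepsilon$ is the total variation distance between the laws of $Z_\mu$ and $Z_\nu$. In particular, $r_\varepsilon\le\Pr(Z_\mu\ne Z_\nu)$ under any coupling.

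We can generate $Z_\mu$ by a random walk. Draw $x$ from $\mu$ and start at $\mu(x)$. At each step, multiply by $p$ with probability $p$ and by $q$ with probability $q$. Then $Z_\mu$ is the first value that is at most $\varepsilon$.

Couple the initial draws $x$ and $y$ of the two walks so that their phases agree with probability $1-d(\lambda_\mu,\lambda_\nu)$. If the phases differ, run the walks independently. If they agree, write $\mu(x)=p^iq^j\nu(y)$, where by symmetry we may assume $i+j\ge0$. Let the walk for $\nu$ take $i+j$ steps alone. The ratio of the two current values is then $(p/q)^D$ for an integer $D$.

Now let both walks step independently. At each step $D$ changes by $+1$ or $-1$, each with probability $pq$, and otherwise stays fixed. By recurrence of the simple random walk, $D$ reaches 0 almost surely. From then on, give the two walks the same steps.

If $M>0$ is their common value on meeting, then $Z_\mu=Z_\nu$ whenever $\varepsilon<M$. The coupling does not depend on $\varepsilon$, so $\Pr(M\le\varepsilon)\to0$ as $\varepsilon\to0$. This proves the claim. ∎

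**Proof of Theorem 4.3.** If $I$ has the four properties and is not entailment, Theorem 3.2 and Lemma A.2 show that it minimizes a continuous monotone function $H+E$. By Lemma A.4, $E(\mu)$ depends only on $\lambda_\mu$.

Conversely, any such function defines a simplicity ranking. Tossing on $S$ adds $h\mu(S)$ to it, so (3) holds. ∎

**Proof of Theorem 4.2.** (a) Entailment and minimum entropy have the four properties, by Theorem 3.2 and (1). Any such procedure other than entailment minimizes $H+E$ with $E$ as above.

Since $\log p/\log q$ is irrational, $\Gamma$ is dense in the positive reals. Let $\mu$ have atoms of masses $m_1,\dots,m_k$. Choose $\gamma_i\in\Gamma$ with $\gamma_i<m_i$, and put

$$\mu'=(\gamma_1,\dots,\gamma_k,r),\qquad r=1-\textstyle\sum_i\gamma_i.$$

Then $d(\lambda_{\mu'},\lambda_\delta)\le r$, so $|E(\mu')|\le4r/p^2$ by Lemma A.4. Let $\gamma_i\to m_i$. Continuity on this fixed space of $k+1$ states gives $E(\mu)=0$. So the procedure is minimum entropy.

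(b) By Lemma A.2 there are at most continuum many such procedures. To construct that many, choose $\kappa>0$ with $\kappa\ln p,\ \kappa\ln q\in2\pi\mathbb Z$, and let

$$W(\mu)=\sum_{x:\,\mu(x)>0}\mu(x)\sin(\kappa\ln\mu(x)).$$

This function is continuous and depends only on $\lambda_\mu$. For $0\le a<1/(\kappa+\kappa^2)$, the function $-m\log m+am\sin(\kappa\ln m)$ has second derivative at most $(-1+a\kappa+a\kappa^2)/m<0$. It is concave and vanishes at 0, so it is subadditive. Hence $H+aW$ is monotone, and minimizing it has the four properties.

We show that values $a<a'$ in this range give different procedures. The uniform measure $u_n$ on $n$ states has $W(u_n)=-\sin(\kappa\ln n)$. This vanishes for $n=1$. It cannot vanish for both $n=2$ and $n=3$, because $\ln2/\ln3$ is irrational. So there are $\mu$ and $\nu$ with $w=W(\mu)-W(\nu)>0$.

By tossing, which preserves $W$, we can arrange that $aw<H(\nu)-H(\mu)<a'w$. First toss on $\nu$ until all its atoms have mass less than $(a'-a)w$. Next toss on $\mu$ until $H(\mu)>H(\nu)$. Then pass from $\nu$ to $\nu\otimes b,\ \nu\otimes b^2,\dots$ one atom at a time. The entropy grows without bound, in steps smaller than $(a'-a)w$, so the difference enters the required interval.

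At that point $H+aW$ strictly prefers $\mu$, while $H+a'W$ strictly prefers $\nu$. The rankings differ, and by Theorem 3.2 so do the procedures. ∎

**Proof of Theorem 4.5.** Here $p=1/2$ and $h=1$. We use the following theorem of Knuth and Yao (1976): for every measure $\rho$ on a finite space, there is an algorithm that reads fair bits, halts almost surely, outputs a sample of $\rho$, and reads fewer than $H(\rho)+2$ bits in expectation.

Stop this algorithm after $n$ bits, with an arbitrary output if it has not halted. This shows that Lemma A.1 holds with the cost bound $H(\rho)+2$. As in Lemma A.3, splitting an atom of mass $m$ according to $\rho$ then raises $F$ by at most $m(H(\rho)+2)$, and so raises $E$ by at most $2m$. Summing over atoms gives

$$E(\xi)\le E(\mu)+2\quad\text{for every refinement }\xi\text{ of }\mu.$$

Now let $\mu$ have $k$ atoms, and let $\nu$ be any measure. Lay the atoms of $\mu$ and of $\nu\otimes b^n$ along $[0,1]$, and let $\xi_n$ be the overlay. It refines $\mu$. It also arises from $\nu\otimes b^n$ by splitting at most $k-1$ atoms, each of mass at most $2^{-n}$, into at most $k$ parts.

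By Lemma A.3, $E(\xi_n)\to E(\nu)$. Hence $E(\nu)\le E(\mu)+2$. If $\mu\in I(A)$ and $\nu\in A$, then $F(\mu)\le F(\nu)$, and so

$$H(\mu)\le H(\nu)+E(\nu)-E(\mu)\le H(\nu)+2.$$

For sharpness, let $r\ge1$ be an integer, put $n=2^r+1$, and take $F_K$ from Example 4.4 with $K=n$. At multiples of $1/n$, the function $\sigma_K$ is the fractional part. Therefore

$$F_K(u_n)=\sum_{j\ge0}2^{-j}\,(2^j\bmod n).$$

The terms with $j\le r$ equal 1. For $j=r+i$ with $1\le i\le r$, we have $2^j\bmod n=n-2^i$, so the term is at least $2^{-i}-2^{-r}$. Thus

$$F_K(u_n)\ge c_r:=r+2-(r+1)2^{-r}.$$

Obtain $\mu$ from $b^{r+1}$ by tossing on $2^{r+1}-2(r+1)$ of its atoms. This is a tree of cost $c_r$, so $F_K(\mu)=H(\mu)=c_r$. Put $\mu$ and $u_n$ on a common space. Minimizing $F_K$ selects $\mu$ from $\{\mu,u_n\}$, and

$$H(\mu)-H(u_n)=c_r-\log(2^r+1)\longrightarrow2\quad\text{as }r\to\infty.\qquad∎$$

### A.3 Proofs for Section 5

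**Proof of Proposition 5.1.** Let $\preceq$ be the ranking from Theorem 3.2.

(a) Given $\mu\in A$, take $Y=X$ and $B=\{\mu\}$. Every measure in $A\wedge B$ refines $\mu$. The copy of $\mu$ on the diagonal of $X\times X$ lies in $A\wedge B$ and is equivalent to $\mu$, so it is least. Its first marginal is $\mu$, and hence $\mu\in I(A)$.

(b) Let $A$ consist of the point masses at two distinct states $x$ and $y$, and let $S=\{x\}$. Both measures are selected from $A$, so both members of $T_SA$ are selected. This says that $b\sim\delta$. Condition (3) also holds, so by (4) the ranking has only one class. ∎

**Proof of Proposition 5.2.** For each condition, we give a third procedure that satisfies the other three.

*Without representation independence,* take maximum entropy.

*Without the coin,* minimize $-\sum_x\mu(x)^2$, which is continuous and monotone. Unlike $H$, it strictly prefers $(0.7,0.15,0.15)$ to $(0.5,0.5,0)$.

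*Without rationality,* take $I(A)=\{\mu\in A:H(\mu)\le\min_AH+1\}$. It is continuous because $\min_AH$ is continuous in $A$, and it ignores coins by (1). For a surjection $g$, the minimum of $H$ is the same on $g^{-1}A$ as on $A$. Representation independence follows, since $g$ does not raise entropy and a right inverse of $g$ preserves it.

*Without continuity,* we break ties among the measures of minimum entropy. By Dirichlet's approximation theorem, choose integers $t_n\ge1$ with $p^{it_n}\to1$ and $q^{it_n}\to1$. The entire functions $p^{s+it_n}+q^{s+it_n}-1$ converge locally uniformly to $p^s+q^s-1$, which has an isolated zero at $s=1$. By Hurwitz's theorem, $p^z+q^z=1$ for some non-real $z$ with positive real part.

The function $V(\mu)=\operatorname{Re}\sum_x\mu(x)^z$, with $0^z=0$, is continuous and unchanged by tossing. Minimize first $H$ and then $V$. This procedure is rational and ignores the $p$-coin. Its ranking is monotone, because merging atoms strictly lowers $H$. So it is representation independent, as in the proof of Theorem 3.2.

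If this procedure were minimum entropy, $V$ would be constant on the level sets of $H$. Put $\psi(m)=\operatorname{Re}(zm^{z-1})$. At every positive non-uniform measure on four states, the Lagrange condition would make the four points $(\log\mu(x),\psi(\mu(x)))$ collinear. Any three distinct masses in $(0,1/3)$ occur in such a measure, so $\psi$ would be affine in $\log m$ on that interval. But $\psi$ changes sign infinitely often there. ∎
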